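\documentclass[12pt,technote,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Read}{\mathrm{Read}}
\newcommand{\Clamp}{\mathrm{Clamp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Risk Aversion Makes Approximate Dynamic Programming Computationally Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study large-scale Markov decision processes (MDPs) with a Markov risk measure under favorable conditions: a simulator is available, the sampling distribution has bounded concentrability, and the optimal risk-to-go is exactly linear in known features. For the expectation, approximate linear programming solves such problems in polynomial time. For other risk measures that program is non-convex. We prove that no other method avoids this obstruction. If learning with errors is hard, then among all law-invariant coherent risk measures that are continuous in some $p$-norm, the expectation is the only one that admits a polynomial-time planner. The lower bound holds with two actions and constant accuracy, although polynomially many samples always suffice. It also separates turn-based zero-sum games from MDPs.
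\end{abstract}

\section{Introduction}

A Markov decision process (MDP) is usually solved for the least expected cost. A decision maker who fears bad outcomes can replace each conditional expectation in the Bellman equation by a coherent risk measure \cite{artzner}, such as conditional value-at-risk (CVaR). The resulting Markov risk measures \cite{rusz} are time consistent, and their Bellman operator is still a monotone contraction. When the states can be listed, value iteration therefore handles the risk-aware and the risk-neutral problem equally well.

When the states cannot be listed, one approximates the risk-to-go in a family $\mathcal F$, typically the span of a few features. The risk-neutral theory has two main methods. Fitted value iteration \cite{munos} needs a small inherent Bellman error, meaning that the Bellman update of \emph{every} member of $\mathcal F$ is close to $\mathcal F$. Approximate linear programming \cite{dfvr03,dfvr04,desai} only needs the \emph{optimal} cost-to-go to be close to $\mathcal F$. Yu, Haskell and Xu \cite{yhx} extended the first method to Markov risk measures. They set the second aside because it turns into a non-convex problem. This leaves a basic question about large risk-aware MDPs. Is the non-convexity a defect of one formulation, or does risk aversion itself make the problem harder?

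Earlier results do not decide this. Convex reformulations of robust MDPs \cite{gcp,zhongye} concern explicitly listed states. Kane et al.\ \cite{kane22,kane23} showed that risk-neutral MDPs with linear optimal values are computationally hard, and Golowich, Moitra and Rohatgi \cite{gmr} gave a cryptographic lower bound for block MDPs. In both cases the hard task is to reach the relevant states. The concentrability assumption of \cite{munos,yhx} removes that task, and under it the risk-neutral problem with linear optimal values is easy. On the statistical side, Mhammedi, Foster and Rakhlin \cite{mfr} showed for risk-neutral MDPs that realizability, coverage and a simulator give polynomial sample complexity, through a computationally inefficient algorithm.

Our main contribution answers the question for every law-invariant coherent risk measure that is continuous in some $p$-norm with $p<\infty$. Assume that learning with errors (LWE) \cite{regev} is hard. Then, under linear realizability and concentrability, a polynomial-time planner exists \emph{if and only if the risk measure is the expectation}. Nothing is assumed about the form of the planner or of its policy. Consequently, no efficient algorithm has a guarantee like \cite[Theorem 1]{yhx} with the approximation error of the optimal risk-to-go in place of the inherent Bellman error. The same construction shows that turn-based zero-sum games are harder than MDPs in this model. We are not aware of an earlier separation of either kind.

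Our second contribution is the construction itself. It amplifies the influence of a secret bit on the value function from exponentially small to constant, while the bit stays hidden and every value stays quadratic. Several ingredients are borrowed. Values that decay until they are statistically invisible appear in \cite{was,kane22}. Lattice decryption was described by quadratic inequalities in \cite{ks}. Hiding a path in a binary tree, and amplifying a small bias by majority vote, are standard. The new step is a clamping rule that lets two opposing players certify a decrypted bit, although the decryption function is never the value function of a family of states.

Section~\ref{sec:pre} fixes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:game} builds a hard game, and Section~\ref{sec:mdp} converts it into a risk-aware MDP. The main proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} discusses their scope. The lemmas are proved in the Appendix.

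\section{Preliminaries}\label{sec:pre}

\subsection{Risk-aware MDP}

Let $(\mathbb S,\mathbb A,P,c,\gamma)$ be a discounted MDP with costs in $[0,1]$, and put $H\triangleq1/(1-\gamma)$. Both $\mathbb S$ and $\mathbb A$ are finite, but $\mathbb S$ may be exponentially large. Let $\rho$ be a law-invariant coherent risk measure on the bounded random variables of an atomless probability space. Thus $\rho$ is monotone, subadditive, positively homogeneous and translation equivariant.

\begin{assumption}\label{as:risk}
There are $p\in[1,\infty)$ and $\kappa\geq1$ such that $\rho(X)\leq\kappa\|X\|_p$ for all $X\geq0$.
\end{assumption}

This holds with $p=1$ for CVaR and for coherent optimized certainty equivalents. It holds with $\kappa=2$ for the coherent mean-semideviation of order $p$.

With $Y^{s,a}\sim P(\cdot|s,a)$, the risk-aware Bellman operator is
\[
[TJ](s)=\min_{a\in\mathbb A}\{c(s,a)+\gamma\rho(J(Y^{s,a}))\}.
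\]
For a policy $\pi:\mathbb S\to\mathbb A$, the operator $T^\pi$ uses $a=\pi(s)$ in place of the minimum. The unique fixed points of $T$ and $T^\pi$ are the risk-to-go functions $J^*\leq J^\pi$ \cite{rusz}. We call $c(s,a)+\gamma\rho(J^*(Y^{s,a}))$ the \emph{action value} of $a$ at $s$.

By duality, $\rho(J(Y^{s,a}))=\max_{Q\in\mathcal Q(s,a)}\E_QJ$ for a closed convex set $\mathcal Q(s,a)$ of distributions that are absolutely continuous with respect to $P(\cdot|s,a)$. A kernel $Q$ is \emph{admissible} if $Q(\cdot|s)\in\bigcup_a\mathcal Q(s,a)$ for every $s$.

Let $\psi(\eta)$ be the risk of the indicator of an event of probability $\eta$, and let $g\triangleq\psi(1/2)$. If $y'\geq y$, then a cost equal to $y'$ with probability $\eta$ and to $y$ otherwise has risk
\begin{equation}\label{eq:two}
y+\psi(\eta)(y'-y).
\end{equation}

\begin{lemma}\label{lem:psi}
Under Assumption~\ref{as:risk}, $\psi$ is continuous and $\psi(\eta)\geq\eta$. If $\rho\neq\E$, then $g>1/2$.
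\end{lemma}

\subsection{Function approximation and simulation}

Fix features $\phi:\mathbb S\to[-1,1]^d$ and a sampling distribution $\mu$ on $\mathbb S$. Write $J_\theta=\ip{\phi}{\theta}$ and $\Theta=\{\theta:\|\theta\|_1\leq B\}$, where $B\geq1$.

\begin{assumption}[Realizability]\label{as:real}
$J^*=J_{\theta^*}$ for some $\theta^*\in\Theta$.
\end{assumption}

\begin{assumption}[Concentrability]\label{as:conc}
For all $M\geq0$, all admissible kernels $Q_1,\dots,Q_M$ and all $f\geq0$,
\[
\mu Q_1\cdots Q_Mf\leq C\|f\|_{p,\mu}.
\]
\end{assumption}

For $p=1$ this says that all future state distributions have density at most $C$ with respect to $\mu$. It then implies \cite[Assumption 3]{yhx} with $\varrho=\mu$ and $C_{\varrho,\mu}\leq C$.

A \emph{planner} knows $\rho,\gamma,d,B,C$ and an accuracy $\varepsilon$. It may draw states from $\mu$. At any state that it has seen, it may evaluate $c$ and $\phi$ and draw transitions under any action, as often as it likes. After a training phase it is given a state $s$, may simulate further, and returns an action $\widehat\pi(s)$. Running this last phase independently for each $s$ defines a random policy $\widehat\pi$. The planner is \emph{$\varepsilon$-accurate} if
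\[
\E\|J^{\widehat\pi}-J^*\|_{1,\mu}\leq\varepsilon
\]
whenever Assumptions~\ref{as:real} and~\ref{as:conc} hold. For a planner, ``polynomial'' means polynomial in $d,B,C,H,|\mathbb A|,1/\varepsilon$ and the bit length of states, costs and features.

\subsection{Learning with errors}\label{sec:lwe}

Let $\ell\geq10$ be a security parameter and let $q$ be the least prime above $\ell^2$. Draw a secret $\mathbf s$ uniformly from $\mathbb Z_q^\ell$. An \emph{LWE pair} is $(\mathbf a,y)$ with $\mathbf a$ uniform in $\mathbb Z_q^\ell$ and $y=\ip{\mathbf a}{\mathbf s}+e\bmod q$. The error $e$ is a rounded centered Gaussian of standard deviation $q/\ell$, conditioned on $|e|\leq q/10$.

\begin{assumption}[LWE]\label{as:lwe}
No randomized algorithm that runs in time polynomial in $\ell$ distinguishes, with non-negligible advantage, independent LWE pairs with a common secret from independent uniform pairs.
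\end{assumption}

This is a standard assumption. Its failure would give an efficient quantum algorithm that approximates worst-case lattice problems within polynomial factors \cite{regev}. Conditioning the error changes its law only negligibly.

We use LWE pairs as a cipher. Let $N=1+\ell\lceil\log_2q\rceil$. The \emph{key} $\sigma\in\{0,1\}^N$ consists of $\sigma_1=1$ followed by the binary digits of the coordinates of $\mathbf s$. To encrypt $z\in\{0,1,2\}$, take a fresh pair $(\mathbf a,y)$ and form
\[
x=\big(y+z\lfloor q/3\rfloor,\ (-2^ja_i)_{1\leq i\leq\ell,\;0\leq j<\lceil\log_2q\rceil}\big)\bmod q\ \in\{0,\dots,q-1\}^N.
\]
The integer $\ip{\sigma}{x}$ lies in $[0,Nq]$ and is congruent to $z\lfloor q/3\rfloor+e$ modulo $q$. Let $D(t)$ be the $z\in\{0,1,2\}$ for which $z\lfloor q/3\rfloor$ is nearest to $t$ modulo $q$, with a fixed rule for ties. Then $D(\ip{\sigma}{x})=z$ always. If the pair is uniform instead, then the law of $x$ does not depend on $z$.

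\section{The algorithm and main results}\label{sec:main}

\subsection{Upper bounds}

Algorithm~\ref{alg} collects the same kind of data as the algorithm of \cite{yhx}. Here $\hat\rho_m$ is $\rho$ applied to the empirical law of $m$ samples.

\begin{algorithm}[!ht]
\caption{Simulation-based residual fitting}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $s_1,\dots,s_n$ from $\mu$, and $m$ transitions $Y_j^{s_i,a}$ for each $i$ and $a$.
\STATE Let $\hat e_\theta(s_i)=J_\theta(s_i)-\min_a\{c(s_i,a)+\gamma\hat\rho_m(\{J_\theta(Y_j^{s_i,a})\}_{j=1}^m)\}$.
\STATE If $\rho=\E$, let $\hat\theta$ minimize $\sum_i[-J_\theta(s_i)+\lambda(\hat e_\theta(s_i))_+]$ over $\Theta$.\\ Otherwise let $\hat\theta$ minimize $\sum_i|\hat e_\theta(s_i)|$ over $\Theta$.
\STATE Given $s$, draw $m$ fresh transitions per action and return an action that minimizes $c(s,a)+\gamma\hat\rho_m(\{J_{\hat\theta}(Y_j^{s,a})\}_{j=1}^m)$.
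\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:risk} hold. Algorithm~\ref{alg} is $\varepsilon$-accurate for suitable polynomial $n$, $m$ and $\lambda$. If $\rho=\E$, it runs in polynomial time.
\end{theorem}

The risk-neutral branch is the smoothed approximate linear program of \cite{desai}, and the other branch is Bellman residual minimization. We claim no novelty for Theorem~\ref{thm:upper}. We prove it so that both sides of the separation are established in one model.

\subsection{Lower bounds}

The next theorem is our main result. It is an unconditional reduction.

\begin{theorem}\label{thm:main}
Let $\rho\neq\E$ satisfy Assumption~\ref{as:risk}. For every $\ell\geq10$ there is a random two-action MDP, with features $\phi$, a sampling distribution $\mu$ and a known state $s_0$, that has the following properties. All polynomials are in $\ell$, $\kappa$ and $1/(2g-1)$.
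\begin{enumerate}
\item Assumptions~\ref{as:real} and~\ref{as:conc} always hold, with known polynomial $d,B,C,H$ and polynomial bit lengths. For each action, the action value is also linear in $\phi$.
\item We have $\mu(s_0)\geq1/2$, and the two action values at $s_0$ differ by at least $1/16$.
\item Suppose that a planner runs in time $U$ and picks the better action at $s_0$ with probability at least $1/2+\beta$. Then LWE pairs can be distinguished from uniform pairs in time $U$ times a polynomial, with advantage at least $\beta/K-2U2^{-\ell}$. Here $K$ is bounded by a fixed polynomial in $\ell$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Dichotomy]\label{cor:dich}
Let Assumptions~\ref{as:risk} and~\ref{as:lwe} hold. An $\varepsilon$-accurate polynomial-time planner exists if and only if $\rho=\E$. If $\rho\neq\E$, none exists even for $|\mathbb A|=2$ and $\varepsilon=1/100$.
\end{corollary}

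\begin{corollary}[Games]\label{cor:game}
Let Assumption~\ref{as:lwe} hold. Consider discounted turn-based zero-sum stochastic games whose value satisfies Assumption~\ref{as:real}, and in which Assumption~\ref{as:conc} holds with $p=1$ for all strategies of both players. Even with two actions and a gap of $1/16$ between the action values at a given state $s_0$ with $\mu(s_0)\geq1/2$, no polynomial-time planner picks the better action there with probability $2/3$ on every such game.
\end{corollary}

Very weak risk aversion is enough for hardness. For CVaR at level $\alpha\leq1/2$ we have $2g-1\geq\alpha$, and our construction has $H\leq\mathrm{poly}(\ell)/\alpha^2$. Take $\alpha$ to be a high power of $1/\ell$. Then, for any fixed $\eta>0$, the lower bound holds even when $\alpha\leq(1-\gamma)^{1/2-\eta}$.

\section{Amplification of hidden bits}\label{sec:game}

In this section we build a game on a finite acyclic graph. The game does not depend on $\rho$.

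\subsection{Nodes and readers}

A node consists of a \emph{mode}, taken from a list of polynomial length, and \emph{data}, which are at most two ciphertexts $x,x'$. Values are defined backward.
\begin{itemize}
\item The sink has value $0$, and a leaf has a prescribed value.
\item The nodes $\min\{v,v'\}$ and $\max\{v,v'\}$ have two successors and the indicated values.
\item A cost node $c_0+v$ adds $c_0$ to the value of its one successor $v$.
\item A chance node moves to a random successor. We will show that all its possible successors have the same value, which is then its own value.
\end{itemize}
An object is \emph{public} if it can be computed in polynomial time from the mode and the data, without any secret. The \emph{size} of a polynomial in the data is the sum of the absolute values of its coefficients in the variables $x_i/q$ and $x'_i/q$. The size bounds the absolute value of the polynomial. Put
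\[
\Lambda=21N^2q^2,\qquad K=2\Lambda\ell,\qquad R_k=\Big(1+\frac1{2\Lambda}\Big)^{k-K}\quad(0\leq k\leq K).
\]
Then $R_0\leq2^{-\ell}$ and $R_K=1$.

The secrets are a uniform bit $b^*$ and keys $\sigma^1,\dots,\sigma^K$, all independent. The \emph{secret bits of order $k$} are $\sigma^k_i\sigma^k_j$ and $1-\sigma^k_i\sigma^k_j$ for $i\leq j$. The bits $b^*$ and $1-b^*$ have order $K+1$. Modes refer to these bits by name only.

For each secret bit $b$ of order greater than $k$ we construct a \emph{reader} $\Read_k(b)$, which is a node without data and with value $R_kb$. The readers $\Read_0(b)$ are the leaves. The root is
\[
\min\{\Read_K(b^*),\Read_K(1-b^*)\}.
\]
For the rest of the section, fix a \emph{stage} $k\geq1$ and a secret bit $b$ of order greater than $k$. Assume that the readers of stage $k-1$ have been built. Write
\[
\sigma=\sigma^k,\qquad R=R_{k-1},\qquad\delta=R/(2\Lambda),
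\]
so that $R_k=R+\delta$. All ciphertexts of stage $k$ use the key $\sigma$.

\subsection{Penalties and clamps}

A \emph{penalty} is a nonnegative function $u=\sum_{i\leq j}c_{ij}(x,x')\sigma_i\sigma_j$, where the $c_{ij}$ are public polynomials of degree at most two whose sizes sum to at most $\Lambda$. Terms that are constant or linear in $\sigma$ are allowed, because $\sigma_1=1$. The previous stage can read the bits $\sigma_i\sigma_j$, and so it can evaluate penalties on the small scale $\delta$.

\begin{lemma}\label{lem:eval}
For a penalty $u$ there are nodes $\mathrm{Lo}(u)$ and $\mathrm{Hi}(u)$ with values $\delta u$ and $R+\delta-\delta u$. They are built publicly from the sink, the readers of stage $k-1$, and $O(N^2)$ min, max and cost nodes. All costs lie in $[-1,1]$. The value of each new node lies in $[-1,1]$ and is a polynomial in the data of degree at most two and size at most $2$.
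\end{lemma}

\begin{definition}
A node has \emph{type $(u,w)$} if either $b=0$ and its value is $\delta u$, or $b=1$ and its value is $R+\delta-\delta w$. For penalties $u,w$ and a node $v$, let
\[
\Clamp_{u,w}(v)\triangleq\max\{\mathrm{Lo}(u),\min\{\mathrm{Hi}(w),v\}\}.
\]
\end{definition}

We think of $u$ as a charge to the minimizer and of $w$ as a charge to the maximizer. Only one charge enters the value, and $b$ decides which. A node of type $(0,0)$ has the value $R_kb$ that we want.

\begin{lemma}\label{lem:type}
\begin{enumerate}
\item A minimum of nodes of types $(u_0,w)$ and $(u_1,w)$ has type $(\min\{u_0,u_1\},w)$. A maximum of nodes of types $(u,w_0)$ and $(u,w_1)$ has type $(u,\min\{w_0,w_1\})$.
\item Let $u,w$ be penalties and let $v$ have type $(u',w')$. Suppose that $u'\leq u$ if $b=0$, and that $w'\leq w$ if $b=1$. Then $\Clamp_{u,w}(v)$ has type $(u,w)$, and its inner minimum has type $(u',w)$.
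\end{enumerate}
\end{lemma}

\subsection{One stage}

A stage follows an encrypted path of length $\ell$. Plaintext $0$ means that the path is lost, and plaintext $1$ or $2$ names its next direction. In every round the minimizer claims that the path is lost and the maximizer claims that it is not. Each supports the claim by guessing $\ip{\sigma}{x}$, and is charged the squared error. A path that survives all rounds costs an extra $\delta$, which is the source of the amplification.

\emph{Positions.} Positions are the chance nodes of the game. Each has a round $h\in\{0,\dots,\ell\}$, two penalties $u,w$, and a hidden bit $X$. The only position of round $0$ is $\Read_k(b)$, with $u=w=0$ and $X=b$. A position of round $h\geq1$ is a triple $(x,t,r)$, where $x$ is a ciphertext and $t,r\in\{0,\dots,Nq\}$. If $x$ has plaintext $z$, then
\begin{equation}\label{eq:pos}
\begin{aligned}
u&=\mathbb I\{D(t)\neq0\}+(\ip{\sigma}{x}-t)^2,\\
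w&=\mathbb I\{D(r)=0\}+(\ip{\sigma}{x}-r)^2,\\
X&=\mathbb I\{z=D(r)\text{ and }z\neq0\}.
\end{aligned}
\end{equation}

\emph{The last round.} A position of round $\ell$ writes $X$ into the mode and moves to
\begin{equation}\label{eq:last}
\Clamp_{u,w}\big(\delta X+\Read_{k-1}(b)\big).
\end{equation}

\emph{Earlier rounds.} A position of round $h<\ell$ draws a \emph{direction} uniformly from $\{1,2\}$. It encrypts $X$ times this direction to obtain $x'$, and moves to the node $G_0(0,0)$ defined next.

The players now build their guesses one key bit at a time. Let $S_j=\sum_{i\leq j}\sigma_ix'_i$. For $0\leq j\leq N$ and $t',r'\in\{0,\dots,jq\}$, put
\[
u_j(t')=u+\frac{2N}{j}(S_j-t')^2,\qquad w_j(r')=w+\frac{2N}{j}(S_j-r')^2,
\]
with the convention $u_0(0)=u$ and $w_0(0)=w$. For $j<N$ and $a\in\{0,1\}$, put $f_{j,a}=2N(x'_{j+1})^2(\sigma_{j+1}-a)^2$. Define
\begin{equation}\label{eq:guess}
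\begin{aligned}
G_j(t',r')=\min_{a\in\{0,1\}}\max_{a'\in\{0,1\}}\ &\Clamp_{\,u_j(t')+f_{j,a},\;w_j(r')+f_{j,a'}}\\
&\quad\big(G_{j+1}(t'+ax'_{j+1},\,r'+a'x'_{j+1})\big)
\end{aligned}
\end{equation}
for $j<N$, and
\begin{equation}\label{eq:next}
G_N(t',r')=\Clamp_{u_N(t'),w_N(r')}\big(\text{the position }(x',t',r')\text{ of round }h+1\big).
\end{equation}
All subscripts of $\Clamp$ are penalties. Indeed, \eqref{eq:pos} contributes size at most $1+4N^2q^2$, the square added in $u_j$ or $w_j$ contributes at most $(2N/j)(2jq)^2\leq8N^2q^2$, and $f_{j,a}$ contributes at most $8Nq^2$.

The mode of a node records $k$, the name of $b$, the round $h$, and whichever of $t,r,j,t',r'$ are present. It also records the bit $X$ in \eqref{eq:last}, and the place of the node within \eqref{eq:last}--\eqref{eq:next} and Lemma~\ref{lem:eval}. Nodes keep $x$ and $x'$ as data until the play reaches the next position, a reader or the sink. The graph contains only consistent nodes: $x$ is a possible ciphertext, $x'$ is a possible draw at the position, and a recorded $X$ is correct.

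\begin{proposition}\label{prop:game}
Every reader $\Read_k(b)$ has value $R_kb$, and the following hold.
\begin{enumerate}
\item The number of modes is polynomial in $\ell$. Each mode has a public nonnegative integer \emph{rank}, polynomial in $\ell$, that decreases along every edge.
\item All possible successors of a chance node have the same value. The successors of min, max and cost nodes are public. Costs are public and lie in $[-1,1]$.
\item Fix the secrets and a mode. The value of the node is a polynomial in its data of degree at most two and size at most $2$. For a min or max node, so is the value of each successor. All values lie in $[-1,1]$.
\end{enumerate}
\end{proposition}

\section{From the game to a risk-aware MDP}\label{sec:mdp}

The decision maker plays the minimizer. At a min node the two actions lead to the two successors, and at every other node both actions have the same effect. The risk measure plays the maximizer, as follows.

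Fix an odd integer $L\geq\ell/(g-1/2)^2$ of that order. At a max node we flip $L$ fair coins, one per step, and move to successor $1$ or $0$ according to whether heads have the majority. The mode counts the flips and the heads, and the data are kept. From a leaf we move to the sink.

These rules reproduce the values of the game up to exponentially small errors, which we now remove. Add one node that costs $2$ and leads to the sink. At each leaf, and at each max node before the first flip, the process \emph{jumps} to this node with a small probability. This probability may depend on the node and on the secrets.

Let $V(v)$ be the optimal nested risk of the undiscounted cost from node $v$.

\begin{lemma}\label{lem:coins}
The jump probabilities can be chosen in $[0,2^{-\ell}]$ so that $V$ equals the game value at every node of the game. On every mode, including the new ones, $V$ is then a polynomial in the data of degree at most two and size at most $6$.
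\end{lemma}

The enlarged graph has a public rank function bounded by some integer $H=\mathrm{poly}(\ell)\cdot L\geq2$. Put $\gamma=1-1/H$. A \emph{state} is a pair $(v,\tau)$ with $\mathrm{rank}(v)\leq\tau\leq H$. The clock $\tau$ falls by one at each step, except that states at the sink are absorbing. If $v$ has cost $c_0$, which is $0$ unless $v$ is a cost node, then the state has cost $1/2+\gamma^\tau c_0/4\in[0,1]$. By translation equivariance and positive homogeneity, the function
\begin{equation}\label{eq:Jstar}
J^*(v,\tau)=\frac H2+\frac{\gamma^\tau}4V(v)
\end{equation}
solves the Bellman equation, so it is the optimal risk-to-go. Let $s_0=(\text{root},H)$.

Call the pair (mode, $\tau$) the \emph{label} of a state, and let $Z$ be the number of labels. The features are the products of the indicator of a label with a monomial of degree at most two in $(x/q,x'/q)$. A missing ciphertext counts as zero.

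The distribution $\mu$ returns $s_0$ with probability $1/2$. Otherwise it picks a uniform label and fills in the data that this label requires. First, $x$ encrypts a uniform element of $\{0,1,2\}$. Next, $x'$ is drawn by the rule of the position. Finally, if the mode records $X$, that record is overwritten by the correct value.

\begin{lemma}\label{lem:conc}
Assumption~\ref{as:conc} holds with $C=18\kappa^2Z^2$.
\end{lemma}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Analysis of the game}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:game}]
We use induction on the stage. Every position satisfies
\begin{equation}\label{eq:inv}
X\leq u\ \text{ if }b=0,\qquad1-X\leq w\ \text{ if }b=1.
\end{equation}
In round $0$ this holds because $X=b$. In later rounds, $u$ and $w$ are nonnegative integers. If $u=0$, then $t=\ip{\sigma}{x}$ and $z=D(t)=0$, so $X=0$. If $w=0$, then $r=\ip{\sigma}{x}$ and $z=D(r)\neq0$, so $X=1$. This proves \eqref{eq:inv}.

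We show by backward induction on $h$ that each position has type $(u,w)$. The node $\delta X+\Read_{k-1}(b)$ has value $\delta X+Rb$, and hence type $(X,1-X)$. By \eqref{eq:inv} and Lemma~\ref{lem:type}, the node \eqref{eq:last} has type $(u,w)$. This settles $h=\ell$.

Let $h<\ell$, and fix any possible draw $x'$. We claim that $G_j(t',r')$ has type $(u_j(t'),w_j(r'))$ for all $j,t',r'$.

For $j=N$, let $u',w'$ be the penalties \eqref{eq:pos} of the position $(x',t',r')$. If $t'\neq\ip{\sigma}{x'}$, then the squared error is at least $1$, so
\[
u'\leq2(\ip{\sigma}{x'}-t')^2\leq u_N(t').
\]
If $t'=\ip{\sigma}{x'}$, then $u'=X$, because $x'$ has a nonzero plaintext exactly when $X=1$. By \eqref{eq:inv}, $u'\leq u_N(t')$ in both cases when $b=0$. In the same way, $w'\leq w_N(r')$ if $r'$ is wrong, and $w'=1-X$ if $r'$ is right. So $w'\leq w_N(r')$ when $b=1$. Lemma~\ref{lem:type} now proves the claim for $j=N$.

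For $j<N$, put $y=S_j-t'$ and $y'=(\sigma_{j+1}-a)x'_{j+1}$. The Cauchy--Schwarz inequality gives $(y+y')^2/(j+1)\leq y^2/j+y'^2$ for $j\geq1$, and $y=0$ for $j=0$. Hence
\[
u_{j+1}(t'+ax'_{j+1})\leq u_j(t')+f_{j,a},
\]
and likewise for $w$. So the clamp in \eqref{eq:guess} has type $(u_j(t')+f_{j,a},\,w_j(r')+f_{j,a'})$. Since $\min_af_{j,a}=0$, the maximum over $a'$ has type $(u_j(t')+f_{j,a},\,w_j(r'))$. The minimum over $a$ then has type $(u_j(t'),w_j(r'))$, as claimed.

In particular, $G_0(0,0)$ has type $(u,w)$ whatever $x'$ was drawn. So the successors of the position share one value, and the position has type $(u,w)$. For $h=0$ this gives the value $R_kb$.

We turn to part 3). Lemma~\ref{lem:eval} covers the nodes inside $\mathrm{Lo}$ and $\mathrm{Hi}$. Every other node of the stage has received a type above or in Lemma~\ref{lem:type}. For a fixed mode and key, both entries of that type are nonnegative polynomials of degree at most two and size at most $\Lambda$. The only case to check is the edge into $G_{j+1}$ in \eqref{eq:guess}, where the next mode depends on $x'$. There $y+y'$ is affine in $x'$ with size at most $2(j+1)q$, so the same bounds hold. Since $b$ is fixed by the mode and the secrets, and $\delta\Lambda\leq1/2$, part 3) follows.

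Each entry of a mode has polynomially many values, and there are boundedly many entries. Along a play the stage never increases. Within a stage, the round, the index $j$ and the place in the formulas only advance, so ordering the modes in this way gives a rank. The remaining statements are immediate from the construction.
\end{IEEEproof}

\subsection{Analysis of the reduction}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
1) By \eqref{eq:Jstar} and Lemma~\ref{lem:coins}, $J^*$ is on each label a polynomial of degree at most two and size at most $H+2$. So Assumption~\ref{as:real} holds with $d\leq Z(2N+1)^2$ and $B=Z(H+2)$. Action values equal $J^*$ except at min nodes, where Proposition~\ref{prop:game}~3) applies. Lemma~\ref{lem:conc} gives Assumption~\ref{as:conc}. Costs and features are public rationals of polynomial length.

2) The action values at $s_0$ are $H/2+\gamma^Hb^*/4$ and $H/2+\gamma^H(1-b^*)/4$, and $\gamma^H\geq1/4$. Picking the better action therefore amounts to guessing $b^*$.

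3) We may assume that the planner designates a state by pointing to the earlier answer in which it appeared, or to $s_0$. We run the planner in a sequence of experiments.

In $E_0$ we delete all jumps. We also store the plaintext of each ciphertext when it is created, and compute $X$ from the stored plaintext. Decryption is exact, so $E_0$ differs from the real interaction only if a jump occurs. This has probability at most $U2^{-\ell}$. In $E_0$ the secrets are used in only two ways:
\begin{itemize}
\item[(i)] the key $\sigma^k$ supplies the LWE pairs of stage $k$;
\item[(ii)] round $0$ of stage $k$ sets $X=b$, for bits $b$ of order greater than $k$.
\end{itemize}
This covers draws from $\mu$ as well as transitions. For $k=1,\dots,K$, obtain $E'_k$ from $E_{k-1}$ by using uniform pairs in stage $k$. Obtain $E_k$ from $E'_k$ by setting $X=0$ in round $0$ of stage $k$. Let $P_k$ and $P'_k$ be the probabilities of guessing $b^*$ in $E_k$ and $E'_k$. Then $P_0\geq1/2+\beta-U2^{-\ell}$. Also $P_K=1/2$, because $E_K$ does not use $b^*$.

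We first compare $E'_k$ with $E_k$, using the same randomness in both. The ciphertexts of stage $k$ are now independent of their plaintexts, so we can take them to be identical in the two runs. The runs then agree until they record different bits $X$ in round $\ell$ of stage $k$. For this to happen, the state must descend from round $0$ of that stage. Moreover, each of the $\ell$ directions drawn along its ancestry must equal the corresponding $D(r)$. In $E_k$, all ciphertexts that descend from round $0$ have plaintext $0$. Their directions are therefore independent of everything the planner sees, and the ancestry and the guesses $r$ are determined by what it sees. So each of its at most $U$ queries meets the condition with probability at most $2^{-\ell}$. Hence $|P'_k-P_k|\leq U2^{-\ell}$, and
\begin{equation}\label{eq:hyb}
\sum_{k=1}^K(P_{k-1}-P'_k)\geq\beta-(K+1)U2^{-\ell}.
\end{equation}

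We next compare $E_{k-1}$ with $E'_k$. In $E_0$, bits of order $k$ appear in (ii) only in stages below $k$, and $E_{k-1}$ has removed those uses. So $E_{k-1}$ needs $\sigma^k$ only through LWE pairs.

The distinguisher picks $k$ uniformly from $\{1,\dots,K\}$ and draws $b^*,\sigma^{k+1},\dots,\sigma^K$ itself. It runs $E_{k-1}$ with its input pairs in stage $k$, and accepts if the planner guesses $b^*$. Given $k$, it accepts LWE pairs with probability $P_{k-1}$ and uniform pairs with probability $P'_k$. By \eqref{eq:hyb}, its advantage is at least $\beta/K-2U2^{-\ell}$. It answers each query in polynomial time. It depends on $\rho$ only through the known parameters, and never computes a jump probability.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:dich}]
Theorem~\ref{thm:upper} covers $\rho=\E$. Otherwise take the MDP of Theorem~\ref{thm:main}. Since $J^\pi=T^\pi J^\pi\geq T^\pi J^*$, a policy that errs at $s_0$ has $\|J^\pi-J^*\|_{1,\mu}\geq1/32$. A $1/100$-accurate planner therefore errs there with probability at most $0.32$. If it ran in polynomial time, Theorem~\ref{thm:main} with $\beta=0.18$ would contradict Assumption~\ref{as:lwe}.
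\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:game}]
Give the max nodes to the second player, and use expectations at chance nodes. Let the leaf $\Read_0(b)$ jump with probability $R_0b/2$. Then \eqref{eq:Jstar} is the value of the discounted game. The proof of Lemma~\ref{lem:conc} applies with $\kappa=p=1$. The reduction did not use how successors of max nodes are chosen, so it still applies when the planner chooses them.
\end{IEEEproof}

\subsection{Analysis of the algorithm}

\begin{lemma}\label{lem:prop}
Under Assumption~\ref{as:conc}, for every function $J$ and policy $\pi$,
\begin{align*}
\|(J-J^*)_\pm\|_{1,\mu}&\leq CH\|(J-TJ)_\pm\|_{p,\mu},\\
\|J^\pi-J^*\|_{1,\mu}&\leq CH\|T^\pi J^*-J^*\|_{p,\mu}.
\end{align*}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Put $e_\theta=J_\theta-TJ_\theta$ and $\omega(y)=4By^{1/p}$. If $|f|\leq4B$, then $\|f\|_p\leq\omega(\|f\|_1)$.

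Fix $\theta,s,a$, and couple the true and empirical laws of $J_\theta(Y^{s,a})$ through their quantiles. The $1$-norm distance in this coupling is the area between the two distribution functions, whose mean is at most $B/\sqrt m$. Also $|\rho(X)-\rho(X')|\leq\rho(|X-X'|)\leq\kappa\|X-X'\|_p$. So the mean error of $\hat\rho_m$ is at most $\zeta_m\triangleq\kappa\,\omega(B/\sqrt m)$, and $\E|\hat e_\theta(s_i)-e_\theta(s_i)|\leq|\mathbb A|\zeta_m$.

The functions $J_\theta$, $e_\theta$ and $\hat e_\theta$ are bounded by $4B$ and are $2$-Lipschitz in $\theta$ for $\|\cdot\|_1$. Fix $\zeta>0$ and apply Hoeffding's inequality on a net of $\Theta$. For $n,m$ polynomial in $1/\zeta$ and the other parameters, the following then holds with probability at least $1-\zeta$. For all $\theta\in\Theta$, the sample means of $J_\theta$, $(\hat e_\theta)_+$ and $|\hat e_\theta|$ are within $\zeta$ of the $\mu$-means of $J_\theta$, $(e_\theta)_+$ and $|e_\theta|$. We work on this event and write $\Delta=J_{\hat\theta}-J^*$. Note that $e_{\theta^*}=0$.

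If $\rho\neq\E$, then $\|e_{\hat\theta}\|_{1,\mu}\leq2\zeta$. Lemma~\ref{lem:prop} gives $\|\Delta\|_{1,\mu}\leq2CH\omega(2\zeta)$.

If $\rho=\E$, then $\hat e_\theta(s_i)$ is a maximum of $|\mathbb A|$ affine functions of $\theta$, so line 3 is a linear program of polynomial size. For $\xi>0$ we have $\omega(y)\leq\xi+(4B)^p\xi^{1-p}y$. Take $\lambda=\lceil2CH(4B)^p\xi^{1-p}\rceil$. Lemma~\ref{lem:prop} and the optimality of $\hat\theta$ give
\[
\|\Delta\|_{1,\mu}=-\mu\Delta+2\mu\Delta_+\leq-\mu\Delta+\lambda\|(e_{\hat\theta})_+\|_{1,\mu}+2CH\xi\leq2(1+\lambda)\zeta+2CH\xi.
\]

In both cases, $[T^{\widehat\pi}J^*-J^*](s)$ is at most twice the largest error of the action values estimated in line 4. For each $a$, the map $s\mapsto\rho(|\Delta|(Y^{s,a}))$ equals $Q|\Delta|$ for an admissible $Q$. So, given $\hat\theta$,
\[
\E\|T^{\widehat\pi}J^*-J^*\|_{1,\mu}\leq2|\mathbb A|\big(\zeta_m+C\omega(\|\Delta\|_{1,\mu})\big).
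\]
By Lemma~\ref{lem:prop} and Jensen's inequality, the expected loss is at most $CH$ times $\omega$ of the right side. The exceptional event adds at most $\zeta H$. Choosing $\xi$, then $\zeta$, then $\zeta_m$ polynomially small makes the total at most $\varepsilon$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

Good features and a good sampling distribution make a large risk-neutral MDP tractable. Under LWE, they do not do so for any other risk measure in our class, although the sample complexity stays polynomial. Efficient risk-aware methods therefore need a further hypothesis, such as the small inherent Bellman error in \cite{yhx}.

The result has three limits. The planner simulates only from states that it has seen, and is not given the code of the simulator. Our instances have deterministic transitions, so they lack a polynomial bound on the one-step coefficient $C_\mu$, which \cite{yhx} offers as a sufficient condition for concentrability; we claim nothing under that stronger condition. Finally, risk measures outside Assumption~\ref{as:risk}, such as the essential supremum, are not covered.

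\begin{thebibliography}{99}
\bibitem{artzner} P.~Artzner, F.~Delbaen, J.-M.~Eber, and D.~Heath, ``Coherent measures of risk,'' \emph{Math. Finance}, vol.~9, 1999.
\bibitem{rusz} A.~Ruszczy\'nski, ``Risk-averse dynamic programming for Markov decision processes,'' \emph{Math. Program.}, vol.~125, 2010.
\bibitem{munos} R.~Munos and C.~Szepesv\'ari, ``Finite-time bounds for fitted value iteration,'' \emph{J. Mach. Learn. Res.}, vol.~9, 2008.
\bibitem{dfvr03} D.~P.~de~Farias and B.~Van~Roy, ``The linear programming approach to approximate dynamic programming,'' \emph{Oper. Res.}, vol.~51, 2003.
\bibitem{dfvr04} D.~P.~de~Farias and B.~Van~Roy, ``On constraint sampling in the linear programming approach to approximate dynamic programming,'' \emph{Math. Oper. Res.}, vol.~29, 2004.
\bibitem{desai} V.~V.~Desai, V.~F.~Farias, and C.~C.~Moallemi, ``Approximate dynamic programming via a smoothed linear program,'' \emph{Oper. Res.}, vol.~60, 2012.
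\bibitem{yhx} P.~Yu, W.~B.~Haskell, and H.~Xu, ``Approximate value iteration for risk-aware Markov decision processes,'' arXiv:1701.01290, 2017.
\bibitem{gcp} J.~Grand-Cl\'ement and M.~Petrik, ``On the convex formulations of robust Markov decision processes,'' arXiv:2209.10187, 2022.
\bibitem{zhongye} H.~Zhong and Y.~Ye, ``Linear programming representations and strongly polynomial algorithms for robust Markov decision processes,'' arXiv:2610.02131, 2026.
\bibitem{kane22} D.~Kane, S.~Liu, S.~Lovett, and G.~Mahajan, ``Computational-statistical gaps in reinforcement learning,'' arXiv:2202.05444, 2022.
\bibitem{kane23} D.~Kane, S.~Liu, S.~Lovett, G.~Mahajan, C.~Szepesv\'ari, and G.~Weisz, ``Exponential hardness of reinforcement learning with linear function approximation,'' in \emph{Proc. COLT}, 2023.
\bibitem{gmr} N.~Golowich, A.~Moitra, and D.~Rohatgi, ``Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning,'' in \emph{Proc. FOCS}, 2024.
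\bibitem{mfr} Z.~Mhammedi, D.~J.~Foster, and A.~Rakhlin, ``The power of resets in online reinforcement learning,'' arXiv:2404.15417, 2024.
\bibitem{regev} O.~Regev, ``On lattices, learning with errors, random linear codes, and cryptography,'' \emph{J. ACM}, vol.~56, 2009.
\bibitem{was} G.~Weisz, P.~Amortila, and C.~Szepesv\'ari, ``Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions,'' in \emph{Proc. ALT}, 2021.
\bibitem{ks} A.~R.~Klivans and A.~A.~Sherstov, ``Cryptographic hardness for learning intersections of halfspaces,'' \emph{J. Comput. Syst. Sci.}, vol.~75, 2009.
\bibitem{kusuoka} S.~Kusuoka, ``On law invariant coherent risk measures,'' \emph{Adv. Math. Econ.}, vol.~3, 2001.
\end{thebibliography}

\appendix

\section*{Proof of Lemma~\ref{lem:psi}}
\begin{IEEEproof}
Monotonicity and subadditivity give $|\psi(\eta)-\psi(\eta')|\leq\psi(|\eta-\eta'|)\leq\kappa|\eta-\eta'|^{1/p}$.

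Assumption~\ref{as:risk} makes $\rho$ continuous under bounded pointwise convergence, so Kusuoka's theorem \cite{kusuoka} applies. It states that
\[
\rho(X)=\sup_{\nu\in\mathcal M}\int\mathrm{CVaR}_\alpha(X)\,\nu(d\alpha)
\]
for a set $\mathcal M$ of probability measures on $[0,1]$. Here $\mathrm{CVaR}_0$ is the mean and $\mathrm{CVaR}_1$ is the essential supremum. Hence $\rho\geq\E$, and so $\psi(\eta)\geq\eta$. For a fair coin, $\mathrm{CVaR}_\alpha=\min\{1,1/(2-2\alpha)\}$, which exceeds $1/2$ for every $\alpha>0$. So $g=1/2$ forces every $\nu\in\mathcal M$ to be the point mass at $0$, which means $\rho=\E$.
\end{IEEEproof}

\section*{Proof of Lemma~\ref{lem:eval}}
\begin{IEEEproof}
For either sign, write $\pm\delta u=\sum_{i=1}^Ic_ib_i$. Here $I=N(N+1)/2$, the $b_i$ are secret bits of order $k$, and the $c_i$ are public polynomials whose sizes sum to at most $\delta\Lambda=R/2$. Let $F_{I+1}$ be the sink, and define
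\begin{align*}
F_i=\max\Big\{&\min\big\{c_i+F_{i+1},\ -R/2+\Read_{k-1}(b_i)\big\},\\
&\min\big\{F_{i+1},\ -R/2+\Read_{k-1}(1-b_i)\big\}\Big\}.
\end{align*}
Suppose that $F_{i+1}$ has value $\sum_{j>i}c_jb_j$. Then $F_{i+1}$ and $c_i+F_{i+1}$ have values in $[-R/2,R/2]$. If $b_i=1$, the two minima equal $c_i+F_{i+1}$ and $-R/2$. If $b_i=0$, they equal $-R/2$ and $F_{i+1}$. So $F_i$ has value $\sum_{j\geq i}c_jb_j$. Which case occurs depends on the key but not on the data. Thus every new value is a polynomial of degree at most two and size at most $R/2$.

Take $\mathrm{Lo}(u)=F_1$ for the plus sign, and $\mathrm{Hi}(u)=(R+\delta)+F_1$ for the minus sign. The remaining bounds follow from $R+\delta\leq1$ and $u\geq0$.
\end{IEEEproof}

\section*{Proof of Lemma~\ref{lem:type}}
\begin{IEEEproof}
Part 1) is immediate in each of the cases $b=0$ and $b=1$. For part 2), note that $\delta u\leq R/2<R+\delta-\delta w$. If $b=0$, then $v$ has value $\delta u'\leq\delta u$. The inner minimum is then $\delta u'$ and the outer maximum is $\delta u$. If $b=1$, then $v$ has value $R+\delta-\delta w'\geq R+\delta-\delta w$. The inner minimum and the outer maximum then both equal $R+\delta-\delta w$.
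\end{IEEEproof}

\section*{Proof of Lemma~\ref{lem:coins}}
\begin{IEEEproof}
We use induction on the rank. Min and cost nodes need no argument. At a chance node of the game, $\rho$ is applied to a constant.

Consider a max node whose successors have values $y_0,y_1$, and let $y^*=\max\{y_0,y_1\}$. After $i$ flips with $j$ heads, put
\[
\lambda_+=\mathbb P\big(j+\mathrm{Bin}(L-i,g)>L/2\big),\qquad\lambda_-=\mathbb P\big(j+\mathrm{Bin}(L-i,1-g)>L/2\big).
\]
Both are nondecreasing in $j$. If $y_1\geq y_0$, backward induction on $i$ shows that heads is always at least as costly as tails. By \eqref{eq:two} it receives weight $g$, and $V=y_0+\lambda_+(y_1-y_0)$. If $y_1\leq y_0$, then tails receives weight $g$, and $V=y_0+\lambda_-(y_1-y_0)$. In both cases
\[
V=(1-\lambda_+)y_0+\lambda_-y_1+(\lambda_+-\lambda_-)y^*.
\]
By Proposition~\ref{prop:game}~3), this is a polynomial of degree at most two and size at most $6$.

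Let $y$ be the value before the first flip. Hoeffding's inequality gives
\[
0\leq y^*-y\leq2\exp\big(-2L(g-1/2)^2\big)\leq2^{-\ell}.
\]
At a leaf, the bounds $0\leq y^*-y\leq2^{-\ell}$ hold with $y=0$ and $y^*=R_0b$. By \eqref{eq:two}, a jump with probability $\eta$ changes $y$ into $y+\psi(\eta)(2-y)$. Since $2-y\geq1$ and $\psi$ runs continuously from $0$ to $1$, some $\eta$ gives exactly $y^*$. It satisfies $\eta\leq\psi(\eta)\leq2^{-\ell}$.
\end{IEEEproof}

\section*{Proof of Lemma~\ref{lem:conc}}
\begin{IEEEproof}
Fix the secrets. Let $\nu_k$ be the law of an encryption of a uniform plaintext under $\sigma^k$. Different plaintexts have disjoint sets of ciphertexts. So every draw of a ciphertext in stage $k$, by $\mu$ or by a chance node, has the law $\nu_k$ conditioned on an event of probability at least $1/3$.

For a label $\iota$ of stage $k$, let $\nu_\iota$ be the product of one copy of $\nu_k$ for each ciphertext that it holds. For a label without data, $\nu_\iota$ is a point mass. Every state satisfies $\mu(\iota,x,x')\geq\nu_\iota(x,x')/(2Z)$. Extend $f\geq0$ by zero to inconsistent data, and write $f_\iota=f(\iota,\cdot)$. Then
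\begin{equation}\label{eq:dom}
\|f_\iota\|_{p,\nu_\iota}\leq2Z\|f\|_{p,\mu}.
\end{equation}

Start from $\mu$ and apply $Q_1,\dots,Q_M$. The trajectory follows the edges of the graph. So for each stage $k$ and round $h$ it contains at most one ciphertext $x_{k,h}$ that serves as the $x$ of that round. If both $x_{k,h}$ and $x_{k,h+1}$ occur, they are drawn in this order. Condition on everything that precedes one such draw. By Assumption~\ref{as:risk} and the first paragraph, the conditional mean of any function $F\geq0$ of the drawn ciphertext is at most $3\kappa\|F\|_{p,\nu_k}$. This bound also holds for draws made by $\mu$.

Let $\iota$ be a label of stage $k$ and round $h$ with two ciphertexts. If the final state has label $\iota$, its data are $(x_{k,h},x_{k,h+1})$. Applying the bound first to $x_{k,h+1}$ and then to $x_{k,h}$ gives
\[
\E\big[f_\iota(x_{k,h},x_{k,h+1})\,\mathbb I\{\text{both are drawn}\}\big]\leq9\kappa^2\|f_\iota\|_{p,\nu_\iota}.
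\]
The same bound holds for labels with fewer ciphertexts. Summing over the $Z$ labels and using \eqref{eq:dom} completes the proof.
\end{IEEEproof}

\section*{Proof of Lemma~\ref{lem:prop}}
\begin{IEEEproof}
The argument is that of \cite[Lemma 5]{yhx}. Given $J_1$ and $J_2$, choose at each state the minimizing action for $J_2$, and for that action the maximizing distribution for $J_1$. This defines an admissible $Q$ with $TJ_1-TJ_2\leq\gamma Q(J_1-J_2)$. The same holds for $T^\pi$. Hence $J-J^*\leq(J-TJ)_++\gamma Q(J-J^*)$, and iteration gives
\[
(J-J^*)_+\leq\sum_{M\geq0}\gamma^MQ^M(J-TJ)_+.
\]
Now integrate against $\mu$ and use Assumption~\ref{as:conc}. The other two bounds follow in the same way from the identities $J^*-J=(TJ-J)+(TJ^*-TJ)$ and $J^\pi-J^*=(T^\pi J^*-J^*)+(T^\pi J^\pi-T^\pi J^*)$.
\end{IEEEproof}

\end{document}
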